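# ON THE UNIMODALITY OF TIKHONOV REGULARIZED TOTAL LEAST SQUARES WITH A RANDOMLY ORIENTED REGULARIZATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularized total least squares (TRTLS) problem reduces to the minimization of a function $\mathcal G$ of one variable. Beck and Ben-Tal proved that $\mathcal G$ is unimodal for nondegenerate data when the regularization matrix $L$ is the identity. For general $L$ they found no exception among random instances with more than ten unknowns. We determine how far their theorem extends as the dimension grows. Let $L$ be randomly oriented, with a bounded spectrum that has a nontrivial limit. We show that $\mathcal G$ is strictly unimodal on each fixed bounded interval with probability tending to one, for all bounded and uniformly nondegenerate data, if and only if an explicit transform of the spectrum is convex. Gaussian matrices satisfy this condition. A matrix with $k<n$ orthonormal rows satisfies it if and only if $\lim k/n\le 1/2$. We also construct Gaussian regression problems on which, with probability tending to one, the bisection algorithm of Beck and Ben-Tal misses the optimal value by any prescribed factor.

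**Key words.** total least squares, Tikhonov regularization, unimodality, trust region subproblem, random matrices

**AMS subject classifications.** 65F20, 90C26, 90C32, 60B20

## 1. Introduction.

When both sides of a linear system $Ax\approx b$, $A\in\mathbb R^{m\times n}$, are measured with error, a stable estimate of $x$ can be obtained from the problem

$$\text{(TRTLS)}\qquad \mathcal H^*=\inf_{x\in\mathbb R^n}\Big\{\mathcal H(x)\equiv\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2\Big\},\tag{1}$$

where $L\in\mathbb R^{k\times n}$, $k\le n$, and $\rho>0$. Beck and Ben-Tal [3] reduced (1) to the minimization over $\alpha\ge1$ of

$$\mathcal G(\alpha)=\min\{\mathcal H(x):\|x\|^2=\alpha-1\},$$

each value of which is given by a trust region subproblem. Their algorithm TRTLSG bisects on the sign of $\mathcal G'$, so its success depends on the unimodality of $\mathcal G$. They proved unimodality when $L=I$ and $A^Tb$ is not orthogonal to the lowest eigenspace of $A^TA$. For general $L$ they plotted an exception with $n=4$, saw none in random tests with $n>10$, and inferred that the algorithm is global in practice.

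Yang, Xia, Wang, and Peng [14] later exploited the hidden convexity of the case $L=I$. Xia, Wang, and Yang [13] gave a global branch-and-bound method for general $L$, and an instance with $n=2$ on which TRTLSG returns the value $0.0673$ instead of $0.0634$. Attainment for singular $L^TL$ is studied further in [11]. To our knowledge, these small examples have left open whether a large dimension and a random $L$ restore unimodality.

We show that the answer depends on the singular values of $L$, and we find the exact condition. For a randomly oriented $L$ and a fixed unit vector $u$, let

$$J(y)=\lim_{n\to\infty}\lambda_{\min}(y\rho L^TL+I-uu^T),\qquad y>0.$$

The condition is

$$\text{(C)}\qquad y\mapsto yJ(y)\ \text{ is convex on }(0,\infty).$$

Section 2 collects deterministic facts about $\mathcal G$, and section 3 computes its limit for arbitrary bounded data. In section 4 we prove that (C) is necessary and sufficient for unimodality on bounded intervals, in the sense of Theorem 4.4. In section 5 we find that a Gaussian $L$ satisfies (C), while orthonormalizing its $k<n$ rows destroys (C) exactly when $\lim k/n>1/2$. We also prove unimodality on all of $[1,\infty)$ when $A,b,L$ are independent and Gaussian, $k/n\to1$, and $n/m$ has a limit in $(0,1]$. This establishes the observation of [3] in a Gaussian model (the distribution used there is not specified). Finally, section 6 gives Gaussian instances on which TRTLSG fails by an arbitrarily large factor. The probabilistic results are asymptotic, and we give no rates.

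The random matrix tools are not new. Rank-one perturbations are treated in [5]. The invariance argument in Lemma 3.2(i) comes from Pastur and Vasilchuk [12] and Kargin [10], and extreme eigenvalues of randomly rotated sums are studied in [4]. Our use of spherical integrals to control these eigenvalues follows Guionnet and Maïda [8, 9]. A single random trust region subproblem is analyzed in [7].

## 2. The reduced function and its slope.

Matrix norms are spectral unless stated otherwise. Write

$$P=A^TA,\quad f=A^Tb,\quad c=\|b\|^2,\quad N=\rho L^TL,\quad Q_\alpha=P+\alpha N,$$

and let $q(x)$ be the fraction in (1). Define

$$T(\alpha,\beta)=\min_{\|x\|^2=\beta}\{x^TQ_\alpha x-2f^Tx\},\qquad W(\alpha)=\alpha\mathcal G(\alpha)=c+T(\alpha,\alpha-1).$$

For $\beta>0$, a vector $x$ attains $T(\alpha,\beta)$ if and only if there is a $\lambda$ with

$$(Q_\alpha-\lambda I)x=f,\qquad \|x\|^2=\beta,\qquad Q_\alpha\succeq\lambda I;\tag{2}$$

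see [6] or [3, Theorem 4.1]. In that case $f^Tx\ge0$, $T(\alpha,\beta)=\beta\lambda-f^T(Q_\alpha-\lambda I)^\dagger f$, and

$$T(\alpha,\beta')\ge T(\alpha,\beta)+\lambda(\beta'-\beta)\qquad(\beta'\ge0).\tag{3}$$

For a solution of (2) with $\beta=\alpha-1>0$, we call $d=(\lambda-q(x))/\alpha$ a *slope* at $\alpha$. A step of TRTLSG computes a slope at the midpoint of the current interval. It keeps the left half if $d>0$ and the right half otherwise.

**LEMMA 2.1.** *Suppose that $\|P\|,\|f\|,c,\|N\|\le C$, and let $x,\lambda,d$ be as above.*

(i) *The function $h(a)=\mathcal H(\sqrt{a-1}\,x/\|x\|)$ satisfies $h\ge\mathcal G$, $h(\alpha)=\mathcal G(\alpha)$, and $h'(\alpha)=d$. On each compact subset of $(1,\infty)$, $|h''|$ is bounded in terms of $C$ and the subset.*

(ii) *$\alpha^2d=\lambda+f^Tx+\alpha x^TNx-c$.*

(iii) *If $d\ge0$, then $\mathcal G(a)\ge\mathcal G(\alpha)-C(\alpha-1)$ for all $a\ge\alpha$.*

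(iv) *$\mathcal G(a)\ge\mathcal G(\alpha)-3C/\sqrt{\alpha-1}$ for all $a\ge\alpha$.*

*Proof.* By (2), $\nabla\mathcal H(x)=\frac2\alpha(Q_\alpha x-f-q(x)x)=2dx$. This gives $h'(\alpha)=d$, and the rest of (i) is immediate. For (ii), subtract $\alpha q(x)=x^TPx-2f^Tx+c$ from $(\alpha-1)\lambda=x^TQ_\alpha x-f^Tx$.

If $d\ge0$, then $\lambda\ge q(x)$, and (3) gives

$$a\mathcal G(a)\ge c+T(\alpha,a-1)\ge\alpha\mathcal G(\alpha)+\lambda(a-\alpha)\ge a\,q(x).$$

Since $q(x)=\mathcal G(\alpha)-x^TNx$, (iii) follows.

For (iv), shrink a minimizer at level $a$ to the norm $\sqrt{\alpha-1}$. The penalty does not increase. For a unit vector $z$, the derivative of

$$q(z\tan t)=z^TPz\sin^2t-f^Tz\sin2t+c\cos^2t$$

is at most $3C$ in absolute value, and $t$ changes by at most $1/\sqrt{\alpha-1}$. □

By (i), if the slopes are positive throughout an interval, then the minimum of the continuous function $\mathcal G$ on any closed subinterval is attained only at its left end. Thus $\mathcal G$ is strictly increasing there. Similarly, negative slopes make it strictly decreasing. Wherever $\mathcal G$ is differentiable, $\mathcal G'=d$.

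## 3. The limit of $\mathcal G$ for a randomly oriented $L$.

**3.1. The model.** We consider sequences of problems with $n\to\infty$ and usually suppress the index $n$. An event holds *with high probability* if its probability tends to one. To prove this, it suffices to show that every subsequence has a further subsequence along which the event almost surely holds for all large $n$.

A sequence of symmetric $n\times n$ matrices $X$ is *regular* if $\|X\|$ is bounded, the empirical eigenvalue distribution converges weakly to a measure $\mu_X$, and $\lambda_{\min}(X)$ converges to a number $\gamma_X$. We allow $\gamma_X$ to lie below the support of $\mu_X$. For $w<\gamma_X$ and $y>0$, put

$$s_X(w)=\int\frac{d\mu_X(t)}{t-w},\qquad w_X(y)=\sup\{w<\gamma_X:s_X(w)\le y\}.$$

Thus $w_X$ is the inverse of the increasing function $s_X$, continued by the constant $\gamma_X$ beyond the range of $s_X$.

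Throughout sections 3 and 4 we assume that

$$N=U^TDU,\qquad D\succeq0\text{ deterministic and regular},\qquad \mu_D\ne\delta_0,\tag{4}$$

where $U$ is Haar distributed on the orthogonal group. This is the case $L=L_0U$. The same $\mathcal G$ results from keeping $L_0$ fixed and replacing $A$ by $AU^T$. The *profile* of $L$ is

$$J(y)=1+y\,w_D(y).$$

Changing $\rho$ only rescales $y$, so (C) does not depend on $\rho$. *Bounded data* are deterministic sequences with $\|A\|$ and $\|b\|$ bounded; $m$ is arbitrary. Random data and spectra that are independent of $U$ are handled by conditioning.

We use concentration of measure on $SO(n)$ [1, section 4.4]: a function that is $K$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-c_0nt^2/K^2)$, where $c_0>0$ is absolute. The law of $U^TDU$ is unchanged if $U$ is drawn from $SO(n)$. By the Borel–Cantelli lemma, uniformly Lipschitz functions of this matrix differ from their means by $o(1)$ almost surely.

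**LEMMA 3.1.** *Let $X$ be regular and let $u$ be uniform on the unit sphere. Then $\lambda_{\min}(X-uu^T/y)\to w_X(y)$ almost surely. Consequently, $w_X$ is a concave function of $1/y$, and*

$$J(y)=\lim\lambda_{\min}(yD+I-uu^T).\tag{5}$$

*The profile is concave and nondecreasing, and $0<J(y)\le y\sup_n\|D\|$.*

*Proof.* We have $\lambda_{\min}(X-uu^T/y)\le\lambda_{\min}(X)$. For $w<\lambda_{\min}(X)$, the inequality $X-uu^T/y\succeq wI$ is equivalent to $u^T(X-wI)^{-1}u\le y$. For $w<\gamma_X$, the left side tends to $s_X(w)$ by concentration. This proves the limit. The other properties pass to the limit from finite $n$, except for strict positivity. That follows from $J(y)=\int t\,(t-w_D(y))^{-1}d\mu_D(t)$, which holds for small $y$. □

**3.2. Randomly rotated sums.** Let $X$ and $Y$ be deterministic and regular, and put

$$Q=X+U^TYU,\qquad\Lambda(y)=w_X(y)+w_Y(y)+1/y.$$

By compactness and concentration, every subsequence has a further subsequence along which $Q$ is almost surely regular, with deterministic $\mu_Q$ and $\gamma_Q$, and the largest eigenvalues of $X,Y,Q$ converge.

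**LEMMA 3.2.** *Along such a subsequence the following hold.*

(i) *Let $\lambda<\gamma_Q$, $y=s_Q(\lambda)$, and $w=w_X(y)$. Then $w<\gamma_X$, $s_X(w)=y$, and $\lambda=\Lambda(y)$. For bounded deterministic vectors $f$, almost surely*

$$f^T(Q-\lambda I)^{-1}f-f^T(X-wI)^{-1}f\to0.$$

(ii) *$\gamma_Q\ge\Lambda(y)$ for all $y>0$.*

*Proof.* (i) We may take $X,Y$ diagonal and $U\in SO(n)$. Let $B=U^TYU$ and $R=g(Q)$, where $g$ is smooth, has compact support, and equals $1/(t-\lambda)$ near $[\gamma_Q,\sup_n(\|X\|+\|Y\|)]$. Then $R$ is a smooth, uniformly Lipschitz function of $U$. Outside an event of exponentially small probability, it agrees with $(Q-\lambda I)^{-1}$ in a neighborhood of $U$.

For antisymmetric $S$, the matrices $U$ and $Ue^{tS}$ have the same law. Differentiating $\mathbb ER$ at $t=0$ shows that $\mathbb E[R(SB-BS)R]$ is exponentially small. Take $S=e_ie_j^T-e_je_i^T$, take the $(i,l)$ entry, and sum over $i$. With $\tau=\frac1n\operatorname{tr}$, we obtain, in norm,

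$$\mathbb E[\tau(R)BR-\tau(BR)R]=\tfrac1n\mathbb E[RBR-BR^2]+o(1)=o(1).$$

Both traces concentrate, and $\tau(R)\to y$. Hence $y\,\mathbb E[BR]=\mathbb E[\tau(BR)]\,\mathbb ER+o(1)$, and therefore

$$(X-w_nI)\,\mathbb ER=I+o(1),\qquad w_n=\lambda-\mathbb E[\tau(BR)]/y.$$

For large $n$, the eigenvalues of $\mathbb ER$ lie in a fixed compact subset of $(0,\infty)$. Thus $X-w_nI$ is uniformly positive definite and $\mathbb ER=(X-w_nI)^{-1}+o(1)$. Taking traces shows that every limit point $w$ of $w_n$ satisfies $w<\gamma_X$ and $s_X(w)=y$. So $w_n\to w_X(y)$, and the assertion about $f$ follows by concentration.

The same argument applied to $UQU^T=Y+UXU^T$ gives $\lambda-\mathbb E[\tau(XR)]/y\to w_Y(y)$. Since $\mathbb E\tau(QR)\to1+\lambda y$, adding the two limits yields $\lambda=\Lambda(y)$.

(ii) Let $Z_y(X)$ be the average of $\exp(-\frac{ny}2z^TXz)$ over the unit sphere. For a regular sequence whose largest eigenvalue converges, [8, Theorem 6] (Theorem 1.6 in the arXiv version) states that

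$$-\frac2n\log Z_y(X)\to\Psi_X(y)\equiv1+yw_X(y)+\int\log\big(y(t-w_X(y))\big)\,d\mu_X(t).$$

Differentiation gives $\Psi_X(y)=\int_0^y(w_X(t)+1/t)\,dt$. Rotation invariance gives $\mathbb EZ_y(Q)=Z_y(X)Z_y(Y)$, so Markov's inequality implies $\Psi_Q\ge\Psi_X+\Psi_Y$. That is,

$$\int_0^y\big(w_Q(t)-\Lambda(t)\big)\,dt\ge0\qquad(y>0).\tag{6}$$

Let $y_0=\lim_{w\uparrow\gamma_Q}s_Q(w)$. By (i), $\Lambda=w_Q\le\gamma_Q$ on $(0,y_0)$, which finishes the proof if $y_0=\infty$. Otherwise $\Lambda(y_0)=\gamma_Q$ by continuity, and $w_Q=\gamma_Q$ on $[y_0,\infty)$. If $\Lambda(y_1)>\gamma_Q$ for some $y_1>y_0$, then concavity in $1/y$ gives $\Lambda>\gamma_Q$ on $(y_0,y_1]$. This contradicts (6). □

**3.3. A formula for the limit.** Bounded data are *convergent* if $P$ is regular, $c\to c_\infty$, and the spectral measure of $P$ in the vector $f$ converges weakly to a finite measure $F$. Every bounded sequence of data has a convergent subsequence. For $w<\gamma_P$, put

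$$\varphi(w)=\int\frac{dF(t)}{t-w}=\lim f^T(P-wI)^{-1}f,\qquad \Lambda_\alpha(w)=w+\frac{J(\alpha s_P(w))}{s_P(w)}.$$

**THEOREM 3.3.** *For convergent data, almost surely, $T$ converges uniformly on compact subsets of $[1,\infty)\times[0,\infty)$ to*

$$T_\infty(\alpha,\beta)=\sup_{w<\gamma_P}\{\beta\Lambda_\alpha(w)-\varphi(w)\},\tag{7}$$

*and for all $\alpha\ge1$,*

$$\liminf\lambda_{\min}(Q_\alpha)\ge\sup_{w<\gamma_P}\Lambda_\alpha(w).\tag{8}$$

*Proof.* The functions $T$ and $\lambda_{\min}(Q_\alpha)$ are equicontinuous on compact sets and concentrate around their means. We may therefore fix $\alpha,\beta$ and pass to subsequences freely. For $\beta=0$, both $T$ and $T_\infty$ vanish, so let $\beta>0$. Note that $w_{\alpha D}(y)+1/y=J(\alpha y)/y$.

Fix $w<\gamma_P$. Put $\varphi_n=f^T(P-wI)^{-1}f$ and $P'=P-ff^T/\varphi_n$, with $P'=P$ if $f=0$. The Cauchy–Schwarz inequality gives $wI\preceq P'\preceq P$. Since $P-P'$ has rank at most one, along a subsequence $P'$ is regular with $\mu_{P'}=\mu_P$ and $\gamma_{P'}\ge w$. Thus $w_{P'}(s_P(w))=w$, and Lemma 3.2(ii) yields

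$$\lambda_{\min}(P'+\alpha N)\ge\Lambda_\alpha(w)-o(1).$$

This proves (8). Since $x^T(P-P')x-2f^Tx\ge-\varphi_n$, it also proves $\liminf T\ge\beta\Lambda_\alpha(w)-\varphi(w)$.

For the reverse inequality, take a subsequence as in Lemma 3.2 with $Q=Q_\alpha$. The multiplier $\lambda_n$ in (2) lies between $-\|f\|/\sqrt\beta$ and $\lambda_{\min}(Q)$. Given $\delta>0$, there is therefore a fixed finite subset of $(-\infty,\gamma_Q)$ that, for every large $n$, contains some $\lambda\in[\lambda_n-\delta,\lambda_n)$. Because $f$ is in the range of $Q-\lambda_nI$,

$$T=\beta\lambda_n-f^T(Q-\lambda_nI)^\dagger f\le\beta\delta+\beta\lambda-f^T(Q-\lambda I)^{-1}f.$$

By Lemma 3.2(i), for each $\lambda$ in the finite set the right side tends to $\beta\delta+\beta\Lambda_\alpha(w)-\varphi(w)$ for some $w<\gamma_P$. Hence $\limsup T\le T_\infty+\beta\delta$. □

## 4. Unimodality for a general spectrum.

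We call bounded data *nondegenerate on* $[1,\bar\alpha]$ if there is a $\delta>0$ such that, for all large $n$,

$$\big\|(P-\lambda_{\min}(P)I+\delta I)^{-1}f\big\|^2\ge\bar\alpha.\tag{9}$$

This is a uniform counterpart of the hypothesis used for $L=I$ in [3, Theorem 5.1]. It holds for every $\bar\alpha$ if the projection of $A^Tb$ on the lowest eigenspace of $A^TA$ stays bounded away from zero.

**4.1. A counterexample whenever (C) fails.** We use the elementary fact that $yJ(y)$ is convex in $y$ if and only if $J(1/\sigma)$ is convex in $\sigma$.

**THEOREM 4.1.** *Suppose that (C) fails. Then there are bounded data, nondegenerate on every bounded interval, and constants $1<\alpha_1<\alpha_2<\alpha_3$ and $\eta>0$ such that, with high probability,*

$$\mathcal G(\alpha_3)<\mathcal G(\alpha_2)-\eta,\qquad \mathcal G(\alpha_1)<\inf_{\alpha\ge\alpha_2}\mathcal G(\alpha)-\eta.\tag{10}$$

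*In particular, on every interval $[1,\bar\alpha]$ with $\bar\alpha\ge\alpha_3$, $\mathcal G$ has a local minimizer whose value exceeds the minimum by more than $\eta$.*

*Proof.* For a sufficiently large constant $p$, the function

$$g(\sigma)=(1-\sigma/p)J(1/\sigma),\qquad0<\sigma\le p,$$

is not convex. It is continuous, nonnegative, and nonincreasing. For $\kappa>0$ take

$$A=\sqrt p\begin{pmatrix}I-e_1e_1^T\\0\end{pmatrix}\in\mathbb R^{(n+1)\times n},\qquad b=p\sqrt\kappa\,e_{n+1}.$$

Then $f=0$, so $\mathcal G(\alpha)=c/\alpha+(1-1/\alpha)\lambda_{\min}(Q_\alpha)$. By (5) and equicontinuity,

$$\mathcal G(\alpha)\to p\,(\kappa\sigma+g(\sigma)),\qquad\sigma=p/\alpha,\tag{11}$$

uniformly for bounded $\alpha$.

Some point $(\sigma_2,g(\sigma_2))$ lies strictly above a chord of $g$. Denote the slope of that chord by $-\kappa_0\le0$. Let $\psi_-(\kappa)$ and $\psi_+(\kappa)$ be the infima of $\kappa(\sigma-\sigma_2)+g(\sigma)$ over $(0,\sigma_2]$ and $[\sigma_2,p]$, respectively. Both are less than $g(\sigma_2)$ at $\kappa=\kappa_0$. The function $\psi_+$ is nondecreasing, while $\psi_-$ is continuous with $\psi_-(0)=g(\sigma_2)$. Hence some $\kappa\in(0,\kappa_0]$ satisfies

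$$\psi_+(\kappa)<\psi_-(\kappa)<g(\sigma_2).$$

With this $\kappa$ and $\alpha_2=p/\sigma_2$, the limit (11) satisfies (10) for suitable $\alpha_1,\alpha_3,\eta$. By Lemma 2.1(iv), the infimum in (10) is approximated, uniformly in $n$, by minima over bounded intervals. So $\mathcal G$ satisfies (10) with high probability.

Finally, replace the zero first column of $A$ by $\varepsilon e_{n+1}$. This changes $q$ by $O(\varepsilon)$, uniformly in $x$ and $n$. For a small fixed $\varepsilon>0$, (10) therefore persists with $\eta/2$. Now $P=\operatorname{diag}(\varepsilon^2,p,\dots,p)$ and $f=\varepsilon\|b\|e_1$, so (9) holds for every $\bar\alpha$ with a suitable $\delta$. □

**4.2. Local minimizers when (C) holds.** Put $W_\infty(\alpha)=c_\infty+T_\infty(\alpha,\alpha-1)$. With $y=s_P(w)$, formula (7) reads

$$W_\infty(\alpha)=\sup_{w<\gamma_P}\Big\{c_\infty-\varphi(w)+(\alpha-1)w+\frac{\alpha J(\alpha y)-J(\alpha y)}y\Big\}.\tag{12}$$

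Since $J$ is concave, (C) makes each function in this supremum convex in $\alpha$. Thus $W_\infty$ is convex for all convergent data. The next result needs no nondegeneracy assumption.

**THEOREM 4.2.** *Suppose that (C) holds. Fix bounded data, $\bar\alpha>1$, and $\eta>0$. With high probability, for all $\alpha\in(1,\bar\alpha]$, all slopes $d$ at $\alpha$, and all $\alpha'\in[1,\bar\alpha]$,*

$$d\,(\alpha'-\alpha)\ge0\quad\Longrightarrow\quad\mathcal G(\alpha')\ge\mathcal G(\alpha)-\eta.\tag{13}$$

*On this event, every local minimizer of $\mathcal G$ on $[1,\bar\alpha]$ is $\eta$-optimal on that interval, and every interval generated by bisection from $[1,\bar\alpha]$ contains such an $\eta$-optimal point.*

*Proof.* We may assume that the data converge. Fix an outcome for which the conclusions of Theorem 3.3 hold. Suppose that (13) fails along a subsequence, at points $\alpha_n\to\alpha$ and $\alpha_n'\to\alpha'$ with slopes $d_n$. Let $t=W_\infty(\alpha)/\alpha$. The convex function $V(a)=W_\infty(a)-ta$ satisfies $V(\alpha)=0$ and $V(\alpha')<0$, so $\alpha'\ne\alpha$.

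If $\alpha=1$, then eventually $d_n\ge0$. Lemma 2.1(iii) gives $\mathcal G(\alpha_n')\ge\mathcal G(\alpha_n)-o(1)$, a contradiction.

If $\alpha>1$, take $a$ near $\alpha$ on the side opposite to $\alpha'$. Eventually $d_n(a-\alpha_n)\le0$, so Lemma 2.1(i) gives $\mathcal G(a)\le\mathcal G(\alpha_n)+K(a-\alpha_n)^2$ with a fixed $K$. Hence $V(a)\le Ka(a-\alpha)^2$. But convexity gives

$$V(a)\ge|V(\alpha')|\,\frac{|a-\alpha|}{|\alpha'-\alpha|},$$

a contradiction as $a\to\alpha$. This proves (13).

By Lemma 2.1(i), $d=0$ at an interior local minimizer and $d\le0$ at a local minimizer $\bar\alpha$. If $1$ is a local minimizer, there are points arbitrarily close to $1$ with $d\ge0$. In each case (13) gives the assertion. For bisection, apply (13) at those ends of the current interval that have been tested. □

By Lemma 2.1(iv), restricting the search to $[1,\bar\alpha]$ costs at most $3C/\sqrt{\bar\alpha-1}$. Under (C), bisection on a large enough fixed interval therefore solves (1) to any prescribed additive accuracy with high probability.

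**4.3. Strict unimodality when (C) holds.** For nondegenerate data we can also exclude shallow local minima.

**THEOREM 4.3.** *Suppose that (C) holds and that the data are bounded and nondegenerate on $[1,\bar\alpha]$. With high probability, $\mathcal G$ is differentiable on $(1,\bar\alpha]$ and strictly unimodal on $[1,\bar\alpha]$.*

*Proof.* Again assume that the data converge, and fix an outcome for which the conclusions of Theorem 3.3 hold.

*Step 1: the profile.* Since $J$ is concave and $yJ$ is convex, the one-sided derivatives of $J$ agree. Moreover, $J'$ is nonincreasing, and $y^2J'(y)$ is nondecreasing because $J(1/\sigma)$ is convex. Hence $J'$ is locally Lipschitz. It is positive near $0$, and therefore

$$J'>0,\qquad 2J'(y)+yJ''(y)\ge0\ \text{ almost everywhere.}\tag{14}$$

*Step 2: the supremum in (7) is attained for $0<\beta<\bar\alpha$.* The function $\Lambda_\alpha(w)-w$ is bounded and nonincreasing, because $J(y)/y$ is. So $\beta\Lambda_\alpha-\varphi$ tends to $-\infty$ as $w\to-\infty$, and its derivative is at most $\beta-\varphi'$. By (9), $\varphi'\ge\bar\alpha$ on $[\gamma_P-\delta,\gamma_P)$. There is thus an interior maximizer $w^*$, at which $\beta\Lambda_\alpha'(w^*)=\varphi'(w^*)>0$. In particular $w^*$ does not maximize $\Lambda_\alpha$, and (8) gives

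$$\Lambda_\alpha(w^*)<\liminf\lambda_{\min}(Q_\alpha).\tag{15}$$

*Step 3: a neighborhood of $\alpha=1$.* By (9), $\|f\|\ge\delta$. By (2), $\|f\|\le(\|Q_\alpha\|-\lambda)\sqrt{\alpha-1}$. Hence there is a fixed $\varepsilon\in(0,(\bar\alpha-1)/2)$ such that $\lambda<0$ for $\alpha\in(1,1+2\varepsilon]$ and large $n$. On this interval $Q_\alpha-\lambda I\succ0$, so $\mathcal G$ is smooth by the implicit function theorem, and $\mathcal G'=d<0$.

*Step 4: a uniform gap.* Let $\mathcal I=[1+\varepsilon,\bar\alpha+\frac14]$. We claim that $\lambda_{\min}(Q_\alpha)-\lambda$ is bounded below by a positive constant for all $\alpha\in\mathcal I$ and all large $n$.

Otherwise it tends to zero along a subsequence, at points $\alpha_n\to\alpha$ with multipliers $\lambda_n$. Let $w^*$ be a maximizer in (7) for $\beta=\alpha-\frac12<\bar\alpha$. By (3) and (7),

$$\limsup\lambda_n\le2\big[T_\infty(\alpha,\alpha-\tfrac12)-T_\infty(\alpha,\alpha-1)\big]\le\Lambda_\alpha(w^*).$$

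This contradicts (15).

*Step 5: second derivatives.* On $\mathcal I$, the multiplier is bounded and solves $\|(Q_\alpha-\lambda I)^{-1}f\|^2=\alpha-1$. The $\lambda$-derivative of the left side is $2x^T(Q_\alpha-\lambda I)^{-1}x$, which is bounded away from zero. By Step 4, its partial derivatives of each fixed order are bounded. It follows that

$$W(\alpha)=c+(\alpha-1)\lambda-f^T(Q_\alpha-\lambda I)^{-1}f$$

has three derivatives on $\mathcal I$ that are bounded uniformly for large $n$. By the Arzelà–Ascoli theorem, $W_\infty$ is $C^2$ and $W''\to W_\infty''$ uniformly on $\mathcal I$.

By Step 2, at each interior point of $\mathcal I$ one of the functions in (12) touches $W_\infty$ from below. By (14), that function has a locally Lipschitz derivative, and its second derivative satisfies

$$2J'(\alpha y)+(\alpha-1)yJ''(\alpha y)\ge\frac2\alpha J'(\alpha y)$$

almost everywhere. The right side is continuous and positive, so $W_\infty''>0$ in the interior of $\mathcal I$. Hence $W''>0$ on $[1+2\varepsilon,\bar\alpha]$ for large $n$.

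Since $(\alpha^2\mathcal G')'=\alpha W''$, the function $\alpha^2\mathcal G'$ is strictly increasing on that interval. Together with Step 3, this proves strict unimodality. □

Theorems 4.1–4.3 combine into the main result.

**THEOREM 4.4.** *Under assumption (4), the following are equivalent.*

(a) *The function $yJ(y)$ is convex on $(0,\infty)$.*

(b) *For every $\bar\alpha>1$ and all bounded data that are nondegenerate on $[1,\bar\alpha]$, $\mathcal G$ is strictly unimodal on $[1,\bar\alpha]$ with high probability.*

(c) *For every $\bar\alpha>1$, every $\eta>0$, and all bounded data, with high probability every local minimizer of $\mathcal G$ on $[1,\bar\alpha]$ is $\eta$-optimal on that interval.*

## 5. Special regularization matrices.

In computing profiles we take $\rho=1$. For $L=I$ we have $J(y)=y$, so (C) holds, in agreement with [3].

**5.1. Orthonormal rows.** Here the penalty is the squared norm of the projection of $x$ on a random subspace.

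**THEOREM 5.1.** *Let $L$ be randomly oriented with $LL^T=I_k$, $k<n$, and $k/n\to\theta\in(0,1]$. The statements of Theorem 4.4 hold if and only if $\theta\le1/2$.*

*Proof.* In (5), $D$ is a projector and $u^TDu\to\theta$. The smallest eigenvalue is attained on the invariant plane spanned by $Du$ and $(I-D)u$. There the matrix has trace $y+1$ and determinant $y\,u^TDu$. Thus $J$ is the smaller root of

$$J^2-(y+1)J+\theta y=0.\tag{16}$$

If $\theta=1$, then $yJ(y)=\min\{y^2,y\}$, which is not convex. If $\theta<1$, then $J$ ranges over $(0,\theta)$, and (16) becomes

$$\sigma=\frac1y=\frac\theta J-\frac{1-\theta}{1-J}.$$

A strictly decreasing function is convex exactly when its inverse is. So (C) holds if and only if

$$\frac\theta{J^3}\ge\frac{1-\theta}{(1-J)^3}\qquad(0<J<\theta).$$

The left side decreases in $J$ and the right side increases. The condition therefore reduces to $\theta^{-2}\ge(1-\theta)^{-2}$. □

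*Remarks.* The following two examples also concern the randomly oriented model (4).

1. The spectrum of the first difference matrix satisfies (C). Here $\gamma_D=0$ and $s_D(w)=(w^2-4w)^{-1/2}$, so $J(y)=1+2y-\sqrt{1+4y^2}$. This is twice the smaller root of (16) for $\theta=1/2$, evaluated at $2y$.

2. If $D$ is the graph Laplacian of a square two dimensional grid, then (C) fails. Indeed, $\gamma_D=0$ and $\mu_D([0,t])=O(t)$, so $s_D(w)=O(\log(1/|w|))$ as $w\uparrow0$. The nonnegative function $y-yJ(y)=-y^2w_D(y)$ therefore tends to zero at infinity. It is not identically zero, so it cannot be concave.

**5.2. Gaussian matrices.** Let $L$ have independent $\mathcal N(0,1/n)$ entries, with $k/n\to\theta\in(0,1]$. We use the Marchenko–Pastur theorem and the almost sure convergence of the extreme eigenvalues of Wishart matrices [2]. Conditionally on the singular values, (4) holds with $\gamma_D=0$, and the Marchenko–Pastur equation reads $w_D(y)=\theta/(1+y)-1/y$. Hence

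$$yJ(y)=\frac{\theta y^2}{1+y},$$

which is convex. Statements (b) and (c) of Theorem 4.4 therefore hold for a Gaussian $L$, however the bounded data are chosen in advance.

When the data are also Gaussian and $L$ is nearly square, the restriction to bounded intervals can be removed.

**THEOREM 5.2.** *Let all entries of $A$, $b$, and $L$ be independent and standard normal. Fix $\rho>0$, and suppose that $k/n\to1$ and $n/m\to\zeta\in(0,1]$. With high probability, $\mathcal G$ is strictly unimodal on $[1,\infty)$.*

*Proof.* Divide $A,b,L$ by $\sqrt m$, which only rescales $\mathcal G$. Almost surely $c\to1$, and $P$ and $N$ are regular. The measure $\mu_N$ has no atom at zero. The Marchenko–Pastur law $\mu_P$ has first two moments $1$ and $1+\zeta$, and its left edge is $\gamma_P$.

Given $A$, the vector $f$ has law $\mathcal N(0,P/m)$. So for $w<\gamma_P$, almost surely

$$\|(P-wI)^{-1}f\|^2\to\zeta\int\frac{t\,d\mu_P(t)}{(t-w)^2}.$$

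The density of $t\,d\mu_P$ is of exact order $\sqrt{t-\gamma_P}$ near $\gamma_P$, so the integral diverges as $w\uparrow\gamma_P$. Thus (9) holds for every $\bar\alpha$, and Theorem 4.3 applies on every bounded interval.

It remains to show that, almost surely, no subsequence has points $\alpha_n\to\infty$ with slopes $d_n\le0$. Indeed, the lower limit of the probability that $\mathcal G$ is strictly increasing on $[\bar\alpha,\infty)$ then tends to one as $\bar\alpha\to\infty$.

Let $V_\varepsilon$ be the span of the eigenvectors of $N$ with eigenvalues at most $\varepsilon$. Given its dimension, it is a uniformly random subspace independent of $P$. Apply concentration on a $1/4$-net of its unit sphere, of size at most $9^{\dim V_\varepsilon}$. This gives, almost surely for every rational $\varepsilon>0$,

$$\limsup_n\ \sup_{z\in V_\varepsilon,\ \|z\|=1}\big|z^TP^iz-\tfrac1n\operatorname{tr}P^i\big|\le K\sqrt{\mu_N([0,\varepsilon])},\qquad i=1,2,$$

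with $K$ independent of $\varepsilon$. Consequently, for any sequence of unit vectors,

$$z^TNz\to0\quad\Longrightarrow\quad z^TPz\to1,\quad\|Pz\|^2\to1+\zeta.\tag{17}$$

Suppose now that $\alpha\to\infty$ and $d\le0$ along a subsequence, and put $z=x/\|x\|$. By (2),

$$\|(P-\lambda I)z+\alpha Nz\|\to0.\tag{18}$$

In particular $\lambda\ge z^TPz-o(1)$. Lemma 2.1(ii) and $f^Tx\ge0$ give

$$\alpha(\alpha-1)z^TNz\le c-\lambda\le c-z^TPz+o(1).$$

It follows first that $z^TNz\to0$. By (17), the right side then tends to zero, so $\|\alpha Nz\|^2\le\|N\|\alpha^2z^TNz\to0$. By (18), $\|(P-\lambda I)z\|\to0$, and hence $\|Pz\|^2-(z^TPz)^2\to0$. This contradicts (17), since $\zeta>0$. □

## 6. An example on which bisection fails.

The data in Theorem 4.1 were designed to reach the exact threshold. When $L$ has orthonormal rows and $k/n$ is close to one, ordinary Gaussian regression data already defeat algorithm TRTLSG.

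**6.1. A deterministic criterion.** Let $LL^T=I_k$ with $k<n$. Let $l_1$ be the minimum of $\|Az\|^2$ over unit vectors $z\in\operatorname{Null}(L)$. Let $l_2$ be the minimum of $\|Az-tb\|^2$ over $z\in\operatorname{Null}(L)$ and $t\in\mathbb R$ with $\|z\|^2+t^2=1$.

Algorithm TRTLSG assumes the attainability condition $l_2<l_1$. It starts from $\alpha_{\min}=1.1$ and takes for $\alpha_{\max}$ the bound in [3, Theorem 4.3]. We need only that this bound is at least $(l_2/\rho)^2$, as is seen from [3, (40)]. The output solves the trust region subproblem at the final $\alpha_{\max}$.

**LEMMA 6.1.** *Let $0<\varepsilon\le0.01$, $\rho=400\varepsilon^2$, and $\Pi=I-L^TL$. Suppose that $l_2<l_1$ and that, for some $x_0$,*

$$\|A^TA-I\|\le\varepsilon,\qquad\|x_0\|=2,\qquad\|\Pi x_0\|\le\varepsilon,\qquad\|b-Ax_0\|\le\varepsilon.\tag{19}$$

*Then $\mathcal H^*\le1601\varepsilon^2$, whereas the output $\hat x$ of TRTLSG satisfies $\mathcal H(\hat x)\ge2/3$.*

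*Proof.* First, $\mathcal H(x_0)\le\varepsilon^2/5+4\rho\le1601\varepsilon^2$. From (19) we get $\|f-x_0\|\le3.01\varepsilon$ and

$$\|f\|\le2.04,\qquad\|\Pi f\|\le4.01\varepsilon,\qquad c\ge3.9,\qquad\|b\|\le2.02.$$

If $\alpha=\|x\|^2+1\ge8/\rho$, then $\alpha\ge200$ and $\|x\|>14$. Therefore

$$\mathcal G(\alpha)\ge\frac{199}{200}\Big(0.99-\frac{2.02}{14}\Big)^2>\frac23\qquad(\alpha\ge8/\rho).\tag{20}$$

Next we show that all slopes on $[8/\rho,16/\rho]$ are negative. On this interval $\varepsilon\|x\|\le0.2$. Since $L$ has a nonzero null vector, $\lambda\le\lambda_{\min}(Q_\alpha)\le1.01$. Put $v=L^TLx$. Multiplying the equation in (2) by $L^TL$ gives

$$(1+\alpha\rho-\lambda)v=L^TL\big(f-(P-I)x\big),$$

so $\|v\|\le2.24/(\alpha\rho-0.01)\le0.281$. It follows that

$$\alpha x^TNx=\alpha\rho\|v\|^2\le0.63,\qquad f^Tx=(\Pi f)^Tx+f^Tv\le1.38.$$

By Lemma 2.1(ii), $\alpha^2d\le1.01+1.38+0.63-3.9<0$.

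For $z\in\operatorname{Null}(L)$ we have $\|Az-tb\|^2\ge0.99\|z\|^2-0.0802\,|t|\,\|z\|+3.9t^2$. Thus $l_2\ge0.9$. Since $\rho\le0.04$, the initial $\alpha_{\max}$ is at least $16/\rho$.

As long as $\alpha_{\max}\ge16/\rho$, the midpoint exceeds $8/\rho$. If its slope is positive, the midpoint must exceed $16/\rho$, and so does the new $\alpha_{\max}$. Otherwise the midpoint becomes $\alpha_{\min}$. Hence $\alpha_{\max}$ never falls below $8/\rho$, and (20) completes the proof. □

**6.2. Gaussian regression data.**

**THEOREM 6.2.** *Fix $0<\varepsilon\le0.01$ and $\rho=400\varepsilon^2$. Let $L$ be any deterministic matrix with orthonormal rows and $1\le n-k\le\varepsilon^2n/9$, and let $m\ge9n/\varepsilon^2$. Let $b=Ax_0+r$, where $A$ has independent $\mathcal N(0,1/m)$ entries, $x_0$ is uniform on the sphere of radius $2$, and $r\sim\mathcal N(0,\varepsilon^2I/(4m))$, all three being independent. With high probability, the attainability condition holds and the output of TRTLSG satisfies*

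$$\mathcal H(\hat x)\ge\frac23\ge\frac{\mathcal H^*}{2500\,\varepsilon^2}.$$

*Proof.* With high probability, the singular values of $A$ lie within $\sqrt{n/m}+o(1)\le\varepsilon/3+o(1)$ of $1$. Also $\mathbb E\|\Pi x_0\|^2\le4\varepsilon^2/9$ and $\mathbb E\|r\|^2=\varepsilon^2/4$, and both norms concentrate. Thus (19) holds with high probability.

Choose a unit vector $z\in\operatorname{Null}(L)$ attaining $l_1$, as a function of $A$. If $l_2=l_1$, then $(z,0)$ attains $l_2$, and stationarity in $t$ forces $z^Tf=0$. But $z^Tf=(Pz)^Tx_0+z^TA^Tr$ has no atoms, conditionally on $A$ and $r$. Hence $l_2<l_1$ almost surely, and Lemma 6.1 applies. □

In particular, one may take $L=(I_{n-1},\,0)$. Leaving a single coordinate unpenalized is therefore enough to deprive algorithm TRTLSG of any constant approximation ratio, even on Gaussian data of arbitrarily large dimension.
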